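# On Optimal Assumption-Free Stability in Total Variation: Mixtures versus Trimmed Means

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bagging makes any algorithm with bounded outputs in a Hilbert space stable to the deletion of a data point. When the output is a distribution on $K$ outcomes and changes are measured in total variation, the known guarantee grows with $\log K$ and does not cover general posteriors. We determine the best stability that any procedure can guarantee in this setting. With bags of $m\le n/2$ out of $n$ points, and errors allowed to grow by a factor $1+\eta\le2$, the optimal mean-square instability is

$$\Theta\Big(\frac{m}{n^2}\,\min\{m,\ \log K,\ \log(2/\eta)\}\Big).$$

A pointwise trimmed mean attains this rate, which is dimension-free for every $\eta>0$. For procedures that return a mixture of base outputs, the last term of the minimum disappears and bagging is optimal. We also compute the worst-case instability of bagging in every norm, and characterize the Banach spaces in which it stabilizes all bounded algorithms.

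## 1 Introduction and Motivation

Many learning algorithms return a probability distribution, such as a posterior, a density estimate or a vector of weights. Total variation is the natural measure of their sensitivity, because it controls every decision made from the output. Bagging [1] is the standard way to reduce sensitivity, and it has been applied to posteriors for this purpose [2].

Soloff, Barber and Willett showed that bagging stabilizes every bounded real-valued algorithm [3], and then every bounded Hilbert-valued one [4]. With bags of half the data, the mean-square effect of deleting a point is $O(1/n)$ in any dimension. Barber and Samworth [5] extended the theory to more general ensembles, also with real or Hilbert-valued outputs. In total variation, the best guarantees we know are $O(\log K/n)$ on $K$ outcomes and $O(\log(Ln)/n)$ for $L$-Lipschitz densities [4]. That paper also observes that dimension has a cost for bagging outside Hilbert spaces. Two questions remain: in which norms does bagging work, and can another procedure remove the cost in total variation?

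We answer both. In each Banach space, bagging either improves polynomially on a trivial bound or attains that bound exactly in the worst case. Total variation is of the second kind, and no accurate reweighting of the bags repairs this. However, if the extreme values are discarded *separately at each outcome* before averaging, the Hilbert-space rate holds on every measurable space, at an arbitrarily small cost in accuracy. Our lower bounds match in all four parameters $m,n,K,\eta$.

Several ingredients have precedents. Robust aggregation of subsamples appears in bragging [6] and in sample-and-aggregate [7], and private histograms discard rare outputs [8]. Nonlinear smoothing also underlies metric Markov cotype [9]. To our recollection, recent work on that property for $\ell_1$ passes level-set probabilities through a function that is flat at 0 and 1, and we claim no priority for this device. Our upper bound uses an entropy inequality of the kind found in [10, 11]. Our lower bounds adapt the fingerprinting method [12, 13].

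## 2 Preliminaries on Ensembles

**Bags.** Fix integers $1\le m\le n/2$ and put $p=m/n$. A *base algorithm* $A$ is any map from sequences of $m$ data points to a normed space. For a data set $D$ of size $n$ or $n-1$, a *bag* $S$ is a uniformly random $m$-subset of its indices. We write $A_S$ for the output of $A$ on the corresponding subsequence, and $\xi_i=\mathbf 1\{i\in S\}$.

Deleting point $i$ from a data set $D$ of size $n$ gives $D^{\setminus i}$. A bag of $D^{\setminus i}$ is a bag of $D$ conditioned on $i\notin S$. Logarithms are natural, and $\log(2/0)=\infty$.

**Definition 2.1 (Bagging).** The bagged algorithm is $\bar A(D)=\mathbb E_S A_S$.

**Definition 2.2 (Pointwise trimmed bagging).** Let $\alpha\in[0,1/4]$. For a real random variable $X$ with quantile function $Q$, set

$$\operatorname{Trim}_\alpha(X)=\frac1{1-2\alpha}\int_\alpha^{1-\alpha}Q(s)\,ds .$$

If $A$ takes values in $L^1(\mathcal Y,\nu)$ with $\nu$ $\sigma$-finite, define

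$$T_\alpha(D)(y)=\operatorname{Trim}_\alpha\big(A_S(y)\big).$$

If $A$ returns distributions, apply this to their densities. Fix a default distribution $w_0$, for instance the prior, and return

$$\widehat A_\alpha(D)=\mathcal N(T_\alpha(D)),\qquad 
\mathcal N(f)=\frac{f}{\max\{1,\|f\|_1\}}+(1-\|f\|_1)_+\,w_0 .$$

There are finitely many bags, so a dominating measure always exists. The result does not depend on its choice, because trimming is positively homogeneous. Taking $\alpha=0$ recovers bagging.

## 3 Stability of Ensembles – The Main Theorems

This section treats bagging, then trimmed bagging, then arbitrary procedures. The proofs are in the appendices.

**Setting.** Following [4], the *instability* of a procedure $\widehat A$ on a data set $D$ of size $n$ is

$$\beta(\widehat A;D)=\Big(\frac1n\sum_{i=1}^n \operatorname{dist}\big(\widehat A(D),\widehat A(D^{\setminus i})\big)^2\Big)^{1/2}.$$

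Let $\rho(D)=\max_{S,S'}\operatorname{dist}(A_S,A_{S'})$ be the diameter of the outputs over all bags. A given point lies in a bag with probability $p$, so bagging always satisfies the *trivial bound* $\beta(\bar A;D)\le p\,\rho(D)$.

**Faithfulness.** A constant procedure is perfectly stable, so some accuracy must be required. We call $\widehat A$ *$\eta$-faithful* to $A$ if, for every data set $D$ and every $w$ in the output space,

$$\operatorname{dist}(\widehat A(D),w)\le(1+\eta)\,\mathbb E_S\operatorname{dist}(A_S,w).$$

For i.i.d. data and any target $w$, the risk of $\widehat A$ is then at most $1+\eta$ times the risk of $A$ on $m$ points. Bagging is $0$-faithful by convexity.

We call $\widehat A$ a *mixture procedure* if its outputs lie in the convex hull of the range of $A$. This includes weighting the bags in a data-dependent way, discarding whole bags, and selecting one bag.

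### 3.1 Stability of bagging

**Theorem 1 (Stability of bagging).** Let $W$ be a nonempty bounded subset of a real Banach space $X$, with the norm distance. Over all base algorithms with values in $W$ and all data sets,

$$\sup_{A,D}\beta(\bar A;D)=\frac{1}{(1-p)\sqrt n}\ \sup_{\substack{f_1,\dots,f_n\in X^*\\ \sum_i\|f_i\|^2\le1}}\ \mathbb E\sup_{w\in W}\sum_{i=1}^n(\xi_i-p)f_i(w).$$

The right-hand side is a Rademacher complexity of $W$ for sampling without replacement. Recall that a space has *type* $q\in(1,2]$ with constant $C_q$ if $\mathbb E\|\sum_j s_jh_j\|\le C_q(\sum_j\|h_j\|^q)^{1/q}$ for all finite families $(h_j)$, where the $s_j$ are independent uniform signs.

**Corollary 1.1 (Dichotomy for bagging).** Let $\beta_X$ be the supremum in Theorem 1 when $W$ is the unit ball of $X$.

1. If $X^*$ has type $q>1$, then $\beta_X\le 2C_q\,m^{1/q}/(n-m)$.
2. If $X^*$ has no type $q>1$, then $\beta_X=2p$ for all $m,n$. This is exactly the trivial bound.
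3. The Hilbert rate $\beta_X=O(\sqrt m/n)$ holds uniformly in $m,n$ if and only if $X^*$ has type 2.

In infinite dimension, the $L^1$ norm, the supremum norm and the trace norm all fall under case 2.

### 3.2 Stability of trimmed bagging

From now on $\operatorname{dist}(f,g)=\frac12\|f-g\|_1$. For distributions this is the total variation distance $\mathrm{TV}$.

**Theorem 2 (Stability of trimmed bagging).** Let $A$ take values in $L^1(\mathcal Y,\nu)$. Let $K=|\mathcal Y|$, possibly infinite, and put

$$\Lambda=\min\{m,\ \log(2K),\ \log(2/\alpha)\}.$$

Then, for every data set $D$ of size $n$,

$$\beta(T_\alpha;D)\le\frac{3\,\rho(D)\sqrt{m\Lambda}}{(1-2\alpha)(n-m)} .$$

If $A$ returns distributions, $\widehat A_\alpha$ satisfies the same bound with 6 in place of 3. Both procedures are $\eta$-faithful with $1+\eta=1/(1-2\alpha)$.

The ratio of this bound to the trivial one is $O(\sqrt{\log(2/\alpha)/m})$, whatever the outcome space. The number of bags needed to approximate the procedure is also dimension-free.

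**Proposition 3 (Finitely many bags).** Let $\alpha>0$, and compute the trimmed mean from the empirical distribution of $B\ge1/\alpha$ independent bags. The root-mean-square distance to $T_\alpha(D)$ is at most $3\rho(D)/\sqrt{\alpha B}$. After normalization, the root-mean-square distance to $\widehat A_\alpha(D)$ is at most twice this.

If a factor 2 in accuracy is acceptable, averaging square roots gives stability in a stronger divergence.

**Proposition 4 (Stability in $\chi^2$).** Let $A$ return distributions, and put $g=\mathbb E_S\sqrt{A_S}$ and $\widetilde A(D)=g^2+(1-\|g\|_2^2)\,w_0$. Then $\widetilde A$ is $1$-faithful in total variation, and

$$\frac1n\sum_{i=1}^n\chi^2\big(\widetilde A(D^{\setminus i})\,\big\|\,\widetilde A(D)\big)\le\frac{9m}{(n-1)(n-m)} .$$

The same bound therefore holds for the Kullback–Leibler divergence.

### 3.3 Optimal stability in total variation

For $2\le K\le\infty$, consider base algorithms that return distributions on $K$ outcomes, and define

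$$\beta^*(K,\eta)=\sup_A\ \inf_{\widehat A\ \eta\text{-faithful to }A}\ \sup_D\ \beta(\widehat A;D).$$

Define $\beta^*_{\rm mix}(K,\eta)$ in the same way, with the infimum restricted to mixture procedures. In both cases $\widehat A$ may be designed with full knowledge of $A$.

**Theorem 5 (Optimal stability).** For all $1\le m\le n/2$, $2\le K\le\infty$ and $0\le\eta\le1$, up to universal constant factors,

$$\beta^*(K,\eta)^2\asymp\frac m{n^2}\min\{m,\log K,\log(2/\eta)\},
\qquad
\beta^*_{\rm mix}(K,\eta)^2\asymp\frac m{n^2}\min\{m,\log K\}.$$

The first rate is attained by $\widehat A_\alpha$ with $\alpha=\eta/(2+2\eta)$, and the second by bagging.

When $\log K\ge m$, no faithful mixture procedure beats the trivial bound by more than a constant factor in the worst case. Neither does any $0$-faithful procedure. A dimension-free improvement thus requires both leaving the convex hull and giving up some accuracy. The second cost is small: $\eta=1/n$ adds only a factor $\log n$ to $\beta^2$.

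## 4 Examples

**Setup.** We take $m=n/2$ and a fixed $\alpha>0$, and compare the guarantees in the two total variation settings of [4] and in the unrestricted one. All entries below are proved rates.

| Output of the base algorithm | Bagging | Trimmed bagging |
|---|---|---|
| Distribution on $K$ outcomes | $O(\log K/n)$ [4] | $O(1/n)$ |
| $L$-Lipschitz density on $[0,1]$ | $O(\log(Ln)/n)$ [4] | $O(1/n)$ |
| Arbitrary distribution | $\Theta(1)$ | $\Theta(1/n)$ |

*Table 1: Worst-case mean-square instability $\beta^2$ in total variation.*

**Results.** A simple algorithm explains the last row. Suppose the data points are distinct and $A_S=(1-\varepsilon)w+\varepsilon\delta_S$, where the atom $\delta_S$ records the contents of the bag and is disjoint from $w$. Bagging keeps every atom. Deleting any point then moves its output by exactly $p\varepsilon$, which is the trivial bound. Once $\binom{n-1}{m}\ge1/\alpha$, trimming removes all the atoms, and the output is $(1-\varepsilon)w+\varepsilon w_0$ both before and after the deletion.

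The constants in Theorem 2 are not optimized. With $\alpha=0.05$, the bound for $\widehat A_\alpha$ is below the trivial bound for all $m=n/2\ge700$.

## 5 Conclusion and Future Work

We determined the optimal assumption-free stability in total variation, up to universal constants. The factor $\log K$ is unavoidable for mixture procedures. Pointwise trimming caps it at $\log(2/\eta)$, and no faithful procedure does better. For bagging itself, the type of the dual space decides whether the trivial bound can be improved. It remains to find the sharp constants, and the corresponding trade-off between accuracy and stability in Wasserstein distance.

## A Stability of bagging

**The deletion identity.** For any function $Z$ of the bag, conditioning on $\xi_i$ gives

$$\mathbb EZ-\mathbb E[Z\mid i\notin S]=p\big(\mathbb E[Z\mid i\in S]-\mathbb E[Z\mid i\notin S]\big)=\frac{\mathbb E[(\xi_i-p)Z]}{1-p}.\tag{1}$$

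The first equality proves the trivial bound.

*Proof of Theorem 1.* By (1) and duality,

$$(1-p)\sqrt n\,\beta(\bar A;D)=\Big(\sum_i\big\|\mathbb E[(\xi_i-p)A_S]\big\|^2\Big)^{1/2}=\sup_{\sum_i\|f_i\|^2\le1}\mathbb E\sum_i(\xi_i-p)f_i(A_S).$$

If the data points are distinct, $S\mapsto A_S$ can be any map into $W$. We may therefore exchange the suprema over $A$ and $(f_i)$, and optimize $A_S$ separately for each bag. ∎

*Proof of Corollary 1.1.* For the unit ball, the inner supremum in Theorem 1 is $\|\sum_i(\xi_i-p)f_i\|$.

(1) We use Hoeffding's comparison with sampling with replacement [14]. Draw $I_1,\dots,I_m$ independently and uniformly from $[n]$, and complete their set of values to an $m$-set $S$ uniformly at random. By symmetry, $S$ is uniform, and each $I_k$ is uniform on $S$ given $S$. With $\bar f=\frac1n\sum_if_i$, this gives

$$\sum_i(\xi_i-p)f_i=\mathbb E\Big[\sum_k(f_{I_k}-\bar f)\ \Big|\ S\Big].$$

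Jensen's inequality, symmetrization and the type inequality now yield

$$\mathbb E\Big\|\sum_i(\xi_i-p)f_i\Big\|\le2\,\mathbb E\Big\|\sum_ks_kf_{I_k}\Big\|\le2C_q\Big(\frac mn\sum_i\|f_i\|^q\Big)^{1/q}\le\frac{2C_qm^{1/q}}{\sqrt n}.$$

(2) By Pisier's theorem [15], a space with no type $q>1$ contains, for every $n$ and $\varepsilon>0$, unit vectors $h_1,\dots,h_n$ with $\|\sum_ia_ih_i\|\ge(1-\varepsilon)\sum_i|a_i|$ for all $a\in\mathbb R^n$. Take $f_i=h_i/\sqrt n$. Since $\sum_i|\xi_i-p|=2np(1-p)$, we obtain $\beta_X\ge2p(1-\varepsilon)$. The trivial bound gives $\beta_X\le2p$.

(3) Sufficiency follows from (1). Conversely, suppose $\beta_X\le C\sqrt m/n$ whenever $n=2m$. Let $h_1,\dots,h_m\in X^*$ satisfy $\sum_j\|h_j\|^2=1$, and put $f_{2j-1}=-f_{2j}=h_j/\sqrt2$ and $\zeta_j=\xi_{2j-1}-\xi_{2j}$.

Swapping indices within pairs shows that $(\zeta_j)$ has the law of $(s_j|\zeta_j|)$, with the signs independent of $S$. Also $\mathbb E|\zeta_j|=m/(2m-1)\ge1/2$. By Jensen's inequality and Theorem 1,

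$$\frac1{2\sqrt2}\,\mathbb E\Big\|\sum_js_jh_j\Big\|\le\mathbb E\Big\|\sum_i(\xi_i-p)f_i\Big\|\le\frac{\sqrt n}2\,\beta_X\le\frac C{2\sqrt2}.$$

Hence $X^*$ has type 2. ∎

## B Stability of trimmed bagging

**Notation.** Write $R=2\rho(D)=\max_{S,S'}\|A_S-A_{S'}\|_1$ and

$$\varphi(u)=\min\Big\{1,\frac{(u-\alpha)_+}{1-2\alpha}\Big\},\qquad u\in[0,1].$$

This function vanishes on $[0,\alpha]$, is $(1-2\alpha)^{-1}$-Lipschitz, and satisfies $\varphi(1-u)=1-\varphi(u)$.

### B.1 Preliminary lemmas

**Lemma 6 (Trimmed means).** Let $X,Y$ be finitely supported real random variables, and let $\psi\ge0$ be convex. Then

$$\psi(\operatorname{Trim}_\alpha X)\le\frac{\mathbb E\psi(X)}{1-2\alpha}$$

and

$$\operatorname{Trim}_\alpha X-\operatorname{Trim}_\alpha Y=\int_{\mathbb R}\big[\varphi(\mathbb P(X>t))-\varphi(\mathbb P(Y>t))\big]\,dt .$$

*Proof.* Let $X'=Q(U)$ with $U$ uniform on $(\alpha,1-\alpha)$, so that $\operatorname{Trim}_\alpha X=\mathbb EX'$. The law of $X'$ is at most $(1-2\alpha)^{-1}$ times the law of $X$, and Jensen's inequality gives the first claim. Moreover, $\mathbb P(X'>t)=\varphi(\mathbb P(X>t))$. The second claim follows by writing a difference of means as the integral of the difference of tails. ∎

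**Lemma 7 (Normalization).** For nonnegative $f,g\in L^1$, $\|\mathcal N(f)-\mathcal N(g)\|_1\le2\|f-g\|_1$.

*Proof.* Let $M,M'$ be the masses of $f,g$, so that $|M-M'|\le\|f-g\|_1$. If both are at most 1, the difference is $(f-g)+(M'-M)w_0$. If both are at least 1, it is $(f-g)/M+(M'-M)g/(MM')$. In either case its norm is at most $2\|f-g\|_1$. Otherwise, split the segment from $f$ to $g$ at its point of mass 1 and add the two bounds. ∎

**Lemma 8 (Entropy of inclusion probabilities).** Let $E$ be a set of bags with probability $v>0$, and let $q_i=\mathbb P(i\in S\mid E)$. Then

$$\sum_{i=1}^n\frac{(q_i-p)^2}{q_i+p}\le2\log\frac1v .$$

*Proof.* Every index of a bag in $E$ has $q_i>0$, and $\sum_iq_i=m=np$. By Jensen's inequality and then Maclaurin's inequality,

$$\exp\Big(\sum_iq_i\log\frac{q_i}p\Big)\le\mathbb E\Big[\prod_{i\in S}\frac{q_i}p\ \Big|\ E\Big]\le\frac1v\,\mathbb E\prod_{i\in S}\frac{q_i}p\le\frac1v\Big(\frac1n\sum_i\frac{q_i}p\Big)^m=\frac1v .$$

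Thus $\sum_ih(q_i)\le\log(1/v)$, where $h(q)=q\log(q/p)-q+p$. Since $h(p)=h'(p)=0$ and $h''(q)=1/q$, Taylor's formula gives $h(q)\ge(q-p)^2/(2(q+p))$. ∎

### B.2 The stability guarantee

**Minority events.** For $(y,t)\in\mathcal Y\times\mathbb R$, let $E_{y,t}$ be the less likely of the event $\{A_S(y)>t\}$ and its complement, choosing the former in case of a tie. Define the following functions of $(y,t)$:

$$v=\mathbb P(E_{y,t})\le\tfrac12,\qquad v_i=\mathbb P(E_{y,t}\mid i\notin S),\qquad q_i=\mathbb P(i\in S\mid E_{y,t}).$$

We set $q_i=p$ when $v=0$. Double integrals are taken with respect to $dt\,d\nu(y)$.

**Lemma 9 (Mass of the minority events).** We have $\iint v\le R$, and $\iint vq_i\le2pR$ for every $i$.

*Proof.* For two bags $S,S'$, the set of $(y,t)$ for which exactly one of them lies in $E_{y,t}$ has measure $\|A_S-A_{S'}\|_1\le R$. Averaging over independent $S,S'$ gives $\iint2v(1-v)\le R$, and hence $\iint v\le R$.

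Now fix $S$ and average over $S'$ alone. Since $\mathbb P(S'\notin E_{y,t})\ge1/2$, we get $\iint\mathbf 1\{S\in E_{y,t}\}\le2R$. Multiplying by $\xi_i$ and averaging over $S$ gives the second claim. ∎

*Proof of Theorem 2.* We may assume $R>0$, since otherwise the instability is zero.

*Step 1: rare events do not contribute.* Lemma 6 and the symmetry of $\varphi$ give

$$\|T_\alpha(D)-T_\alpha(D^{\setminus i})\|_1\le\iint|\varphi(v)-\varphi(v_i)| .$$

Let $\Omega=\{(y,t):v>\alpha/2\}$. Outside $\Omega$ we have $v_i\le v/(1-p)\le\alpha$, so the integrand vanishes. By (1), $v-v_i=v(q_i-p)/(1-p)$. Therefore

$$\|T_\alpha(D)-T_\alpha(D^{\setminus i})\|_1\le\frac{r_i}{(1-2\alpha)(1-p)},\qquad r_i:=\iint_\Omega v\,|q_i-p| .\tag{2}$$

*Step 2: summing over deleted points.* By Lemma 9, $\iint v(q_i+p)\le3pR$. The Cauchy–Schwarz inequality then gives

$$r_i^2\le3pR\iint_\Omega v\,\frac{(q_i-p)^2}{q_i+p}.$$

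Summing over $i$ and applying Lemma 8 at each $(y,t)\in\Omega$, we obtain

$$\sum_ir_i^2\le6pR\,H,\qquad H:=\iint_\Omega v\log\frac1v .\tag{3}$$

*Step 3: the three terms of $\Lambda$.*

- On $\Omega$ we have $\log(1/v)\le\log(2/\alpha)$, so $H\le R\log(2/\alpha)$.
- Suppose $K<\infty$. For each $y$, the levels $t$ with $v>0$ lie between $\min_SA_S(y)$ and $\max_SA_S(y)$, so $\Omega$ has measure at most $KR$. Write $\iint_\Omega v=xR$ with $x\in[0,1]$. Concavity of $s\log(1/s)$ gives $H\le Rx\log(K/x)\le R(\log K+1/e)\le R\log(2K)$.
- Directly, $r_i\le\iint v(q_i+p)\le3pR$, so $\sum_ir_i^2\le9pR^2m$.

Together with (3), these give $\sum_ir_i^2\le9pR^2\Lambda$. Substituting in (2),

$$\beta(T_\alpha;D)^2\le\frac1{4n}\cdot\frac{9pR^2\Lambda}{(1-2\alpha)^2(1-p)^2}=\frac{9\rho(D)^2\,m\Lambda}{(1-2\alpha)^2(n-m)^2}.$$

Lemma 7 gives the bound for $\widehat A_\alpha$.

*Step 4: faithfulness.* For $T_\alpha$, apply Lemma 6 with $\psi(x)=|x-w(y)|$ and integrate over $y$.

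For $\widehat A_\alpha$, choose $\nu$ to dominate $w$ and $w_0$ as well. If $\|T_\alpha\|_1\le1$, then $\widehat A_\alpha\ge T_\alpha$. Lemma 6 with $\psi(x)=(w(y)-x)_+$ gives

$$\mathrm{TV}(\widehat A_\alpha,w)=\int(w-\widehat A_\alpha)_+\le\int(w-T_\alpha)_+\le\frac{\mathbb E\int(w-A_S)_+}{1-2\alpha}=\frac{\mathbb E\,\mathrm{TV}(A_S,w)}{1-2\alpha}.$$

If $\|T_\alpha\|_1>1$, then $\widehat A_\alpha\le T_\alpha$, and the same argument applies with $\psi(x)=(x-w(y))_+$. ∎

**Remark (Scope of the theorem).** Trimming removes whatever is supported by at most a fraction $\alpha$ of the bags. If there are at least $1/\alpha$ bags and their outputs have pairwise disjoint supports, the result is $w_0$. Faithfulness permits this because such a base algorithm is inaccurate for every target. The output need not satisfy convex constraints obeyed by the base outputs, and Theorem 5 shows that this is unavoidable in general.

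### B.3 Finitely many bags and stronger divergences

*Proof of Proposition 3.* Let $Z$ be the $L^1$ distance between the empirical trimmed mean and $T_\alpha(D)$. Let $\hat v$ be the fraction of sampled bags in $E_{y,t}$, so that $\mathbb E(\hat v-v)^2\le v/B$. By Lemma 6, $Z\le\iint|\varphi(\hat v)-\varphi(v)|$.

If $v>\alpha/2$, then

$$\mathbb E|\varphi(\hat v)-\varphi(v)|\le2\sqrt{v/B}\le2v\sqrt{2/(\alpha B)}.$$

If $v\le\alpha/2$, then $\varphi(v)=0$ and $\varphi(\hat v)\le2(\hat v-v-\alpha/2)_+\le(\hat v-v)^2/\alpha$. The mean of this is at most $v/(\alpha B)$, which obeys the same bound because $\alpha B\ge1$. Lemma 9 gives $(\mathbb EZ)^2\le8R^2/(\alpha B)$.

By Lemma 6, replacing one bag changes $Z$ by at most $2R/B$. The Efron–Stein inequality gives $\operatorname{Var}Z\le2R^2/B$, so $\mathbb EZ^2\le9R^2/(\alpha B)$. Lemma 7 handles the normalization. ∎

*Proof of Proposition 4.* Where $w>0$, we have $\sqrt{A_S}\ge\min(A_S,w)/\sqrt w$. Hence

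$$g^2\ge\frac{(\mathbb E\min(A_S,w))^2}{w}\ge2\,\mathbb E\min(A_S,w)-w.$$

So $(w-g^2)_+\le2\,\mathbb E(w-A_S)_+$, and integration proves faithfulness.

Let $a=1-\|g\|_2^2=\mathbb E\|\sqrt{A_S}-g\|_2^2$, and let $g_i,a_i$ be the corresponding quantities for $D^{\setminus i}$. If $a=0$, all outputs coincide and the bound is trivial. The covariance matrix of $(\xi_i)$ has operator norm $p(1-p)n/(n-1)$. As in the Hilbert-space bound of [4], identity (1) and Cauchy–Schwarz at each $y$ give

$$\frac1n\sum_i\|g-g_i\|_2^2\le\frac{m\,a}{(n-1)(n-m)}.$$

Since $0\le g_i\le2g$, we have $|g_i^2-g^2|\le3g|g_i-g|$, and hence $(a_i-a)^2\le9(1-a)\|g_i-g\|_2^2$. Using $(s+t)^2/(b+c)\le s^2/b+t^2/c$ pointwise, with $0/0=0$,

$$\chi^2\big(\widetilde A(D^{\setminus i})\,\|\,\widetilde A(D)\big)\le\int\frac{(g_i^2-g^2)^2}{g^2}+\frac{(a_i-a)^2}a\le\frac{9\|g_i-g\|_2^2}{a}.$$

Averaging over $i$ finishes the proof. ∎

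## C Optimal stability in total variation

**Notation.** For a procedure $\widehat A$, put

$$\Sigma(\widehat A)=\sup_D\sum_{i=1}^n\mathrm{TV}\big(\widehat A(D),\widehat A(D^{\setminus i})\big).$$

By Cauchy–Schwarz, $\sup_D\beta(\widehat A;D)\ge\Sigma(\widehat A)/n$. Since $\eta\le1$, faithfulness always holds with factor 2.

**A family of data distributions.** Let $k\ge1$ and $0<\gamma\le1/2$. Draw $\theta_1,\dots,\theta_k$ independently from the law with mass $1/4$ at each of $\pm1$ and density $1/4$ on $(-1,1)$. Given $\theta$, draw $n$ independent points $(j_i,x_i)\in[k]\times\{\pm1\}$ with

$$\mathbb P_\theta(j,x)=\frac{1+\gamma\theta_jx}{2k}.$$

Let $\sigma=(\operatorname{sgn}\theta_j)_{j\le k}$, with $\operatorname{sgn}0=1$. For $\tau\in\{\pm1\}^k$, let $\operatorname{ham}(\tau,\sigma)$ be the fraction of coordinates on which $\tau$ and $\sigma$ differ.

### C.1 Preliminary lemmas

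**Lemma 10 (Recovering signs forces instability).** Let $\lambda$ map data sets of sizes $n$ and $n-1$ to distributions on $\{\pm1\}^k$. Suppose that

$$e(\lambda):=\mathbb E_{\theta,D}\,\mathbb E_{\tau\sim\lambda(D)}\operatorname{ham}(\tau,\sigma)\le\tfrac18 .$$

Then $\Sigma(\lambda)\ge k/(16\gamma)$.

*Proof.* Let $a_j(D)$ be the mean of $\tau_j$ under $\lambda(D)$, and let $F_j(\theta)=\mathbb E_\theta\,a_j(D)$. This is a polynomial in $\theta$. The fundamental theorem of calculus in $\theta_j$ and the choice of prior give

$$\sum_j\mathbb E\big[\mathbf 1\{|\theta_j|<1\}\,\partial_jF_j\big]=\sum_j\mathbb E\big[\mathbf 1\{|\theta_j|=1\}\,\theta_jF_j\big]\ge\frac k2-2k\,e(\lambda)\ge\frac k4 .$$

Differentiating the likelihood shows that the left-hand side equals $\sum_i\mathbb E[G_i\,a_{j_i}(D)]$, where

$$G_i=\mathbf 1\{|\theta_{j_i}|<1\}\,\frac{\gamma x_i}{1+\gamma\theta_{j_i}x_i}.$$

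We have $|G_i|\le2\gamma$ and $\mathbb E[G_i\mid\theta,j_i,D^{\setminus i}]=0$. Consequently,

$$\frac k4\le\sum_i\mathbb E\Big[G_i\big(a_{j_i}(D)-a_{j_i}(D^{\setminus i})\big)\Big]\le4\gamma\,\mathbb E\sum_i\mathrm{TV}\big(\lambda(D),\lambda(D^{\setminus i})\big)\le4\gamma\,\Sigma(\lambda).\qquad∎$$

**Lemma 11 (Hard base algorithms).** Let $\varepsilon=1/64$, and let $k$ be an integer with $1\le k\le2^{-14}m$.

(a) Suppose $K\ge2^k$, and either $k=1$ or $2^k\eta\le1/16$. For some $A$, every $\eta$-faithful procedure has $\Sigma\ge\varepsilon\sqrt{km}/16$.

(b) Suppose $K\ge2^k+2k$. For some $A$, every $\eta$-faithful mixture procedure has $\Sigma\ge\varepsilon^2\sqrt{km}/16$.

*Proof.* Take $\gamma=\varepsilon^{-1}\sqrt{k/m}\le1/2$, so that the bound of Lemma 10 is $\varepsilon\sqrt{km}/16$. For a bag $S$, define $\tau(S)\in\{\pm1\}^k$ by

$$\tau_j(S)=\operatorname{sgn}\sum_{i\in S}x_i\mathbf 1\{j_i=j\}.$$

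Given $\theta$, this sum has mean $m\gamma\theta_j/k$ and variance at most $m/k$. Chebyshev's inequality gives $\mathbb P_\theta(\tau_j(S)\ne\sigma_j)\le\min\{1,\varepsilon^2/\theta_j^2\}$. Averaging over the prior,

$$\mathbb E\operatorname{ham}(\tau(S),\sigma)\le\varepsilon^2/2+\varepsilon\le2\varepsilon.\tag{4}$$

(a) Identify $\{\pm1\}^k$ with a subset of the outcomes, and set $A_S=\delta_{\tau(S)}$. Obtain $\lambda(D)$ from $\widehat A(D)$ by moving all mass outside this subset to one fixed element of it. This operation does not increase total variation distances, so $\Sigma(\widehat A)\ge\Sigma(\lambda)$. It remains to check that $e(\lambda)\le1/8$.

If $k=1$, faithfulness with $w=\delta_\sigma$ and (4) give $e(\lambda)\le4\varepsilon$.

Suppose instead that $2^k\eta\le1/16$. Faithfulness with $w=\delta_\tau$ reads

$$1-\widehat A(D)(\tau)\le(1+\eta)\big(1-\bar A(D)(\tau)\big),$$

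so $\bar A(D)(\tau)-\widehat A(D)(\tau)\le\eta$ for every $\tau$. Summing positive parts gives $\mathrm{TV}(\bar A(D),\widehat A(D))\le2^k\eta$. By (4), $e(\lambda)\le2\varepsilon+1/16\le1/8$.

(b) Use as outcomes the disjoint union of $[k]\times\{\pm1\}$ and $\{\pm1\}^k$. Let $u_\tau$ be uniform on $\{(j,\tau_j):j\le k\}$, and set

$$w_\tau=(1-\varepsilon)u_\tau+\varepsilon\delta_\tau,\qquad A_S=w_{\tau(S)}.$$

A mixture procedure has the form $\widehat A(D)=\sum_\tau\lambda(D)(\tau)\,w_\tau$ for some distribution $\lambda(D)$. Restricting to the outcomes in $\{\pm1\}^k$ shows that $\Sigma(\widehat A)\ge\varepsilon\,\Sigma(\lambda)$.

The mass of $w_\tau$ outside the support of $u_\sigma$ is at least $\operatorname{ham}(\tau,\sigma)$. Also $\mathrm{TV}(w_\tau,u_\sigma)\le\varepsilon+\operatorname{ham}(\tau,\sigma)$. Faithfulness with $w=u_\sigma$ and (4) therefore give

$$e(\lambda)\le\mathbb E\,\mathrm{TV}(\widehat A(D),u_\sigma)\le2(\varepsilon+2\varepsilon)\le\tfrac18 .$$

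Lemma 10 applies and proves the claim. ∎

**Lemma 12 (Small bags).** For every $m\ge1$ and $K\ge2$, there is an $A$ for which every $\eta$-faithful procedure has $\Sigma\ge1/16$.

*Proof.* Let the data $z_i$ lie in $\{0,1\}$, and let $A$ return the point mass at its first input. Put $f(D)=\widehat A(D)(1)$, and let $F(\mu)$ be the mean of $f(D)$ for i.i.d. Bernoulli$(\mu)$ data.

Faithfulness with $w=\delta_0$ and $w=\delta_1$ gives $F(\mu)\le2\mu$ and $1-F(\mu)\le2(1-\mu)$. Thus $F(7/8)-F(1/8)\ge1/2$, and $F'(\mu)\ge1/2$ for some $\mu\in[1/8,7/8]$. At this $\mu$, independence of $z_i$ and $D^{\setminus i}$ gives

$$\frac12\le F'(\mu)=\sum_i\mathbb E\Big[\big(f(D)-f(D^{\setminus i})\big)\frac{z_i-\mu}{\mu(1-\mu)}\Big]\le8\,\Sigma(\widehat A).\qquad∎$$

### C.2 Matching bounds

*Proof of Theorem 5.* Below, $c>0$ denotes a universal constant that may change from line to line.

*Upper bounds.* Take $\alpha=\eta/(2+2\eta)$, so that $1/(1-2\alpha)=1+\eta$ and $\eta/4\le\alpha\le1/4$. Then $\log(2/\alpha)\le3\log(2/\eta)$ and $\log(2K)\le2\log K$. Since $\rho(D)\le1$, Theorem 2 gives the upper bound on $\beta^*$. With $\alpha=0$ it gives the upper bound on $\beta^*_{\rm mix}$, because bagging is a $0$-faithful mixture procedure.

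*Lower bounds for $m<2^{14}$.* Lemma 12 gives $\beta^*_{\rm mix}\ge\beta^*\ge1/(16n)\ge cm/n$, which is enough for both claims.

*Lower bound on $\beta^*$ for $m\ge2^{14}$.* Put

$$x=\min\{2^{-14}m,\ \log_2K,\ \log_2(1/(16\eta))\},\qquad k=\max\{1,\lfloor x\rfloor\}.$$

This $k$ satisfies the hypotheses of Lemma 11(a), and

$$k\ge(x+5)/7\ge c\min\{m,\log K,\log(2/\eta)\}.$$

The lemma gives $\beta^*\ge c\sqrt{km}/n$, as required.

*Lower bound on $\beta^*_{\rm mix}$ for $m\ge2^{14}$.* If $K<4$, use Lemma 11(a) with $k=1$. Otherwise take

$$k=\big\lfloor\min\{2^{-14}m,\ \log_2K-1\}\big\rfloor\ge1.$$

Then $2^k+2k\le2^{k+1}\le K$ and $k\ge c\min\{m,\log K\}$. Lemma 11(b) gives $\beta^*_{\rm mix}\ge c\sqrt{km}/n$. ∎

**Remark (Randomized procedures).** The lower bounds also hold when $\widehat A$ uses a random seed, with faithfulness and squared instability measured in expectation. By convexity, averaging the output over the seed preserves faithfulness and the mixture property, and cannot increase the instability.
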